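# Skewed Hyperplanes Are Asymptotically Optimal for Almost Satisfiable Boolean 2CSP and for Submodular Constraints on Literals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant in the approximability of almost satisfiable instances for a large class of Boolean constraint problems. The constraints are applied to literals and come from a fixed finite family. Each is either a non-negative submodular cost function of any arity, or a majority-closed predicate of at most three variables. If the optimal cost is ε, then rounding the SDP relaxation by one hyperplane with a skewed normal has expected cost at most $(C+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$. (When the best skew is not positive, strongly biased variables are fixed first.) The constant $C$ is given by a finite-dimensional formula. We construct matching integrality gaps, so improving $C$ is NP-hard under the Unique Games Conjecture. For Boolean MAX 2CSP we obtain $C\approx0.657$, which is strictly larger than the constants of both MAX CUT and MAX 2SAT.

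## 1 Introduction

We study Boolean constraint problems whose optimal assignments violate few constraints. Fix a finite set Γ of cost functions $f:2^{[r]}\to\mathbb R_{\ge0}$, where the arity $r$ may depend on $f$. A constraint applies some $f_s\in\Gamma$ to literals $\ell_{s,1},\dots,\ell_{s,r}$, not necessarily distinct. The constraints have weights $p_s\ge0$ with sum 1, and the problem is

$$\text{(P)}\qquad\text{minimize }\ \sum_s p_s\,f_s(\{i:\ell_{s,i}\text{ is true}\}).$$

Its value is denoted by opt. A predicate is identified with the cost function that is 0 when it holds and 1 otherwise.

We call $f$ *admissible* if, possibly after negating some arguments, one of the following holds.

- It is submodular: $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$.
- It is a predicate of at most three variables whose satisfying assignments are closed under coordinatewise majority.

Every cost function of two variables is admissible, so MAX CUT, MAX 2SAT and Boolean MAX 2CSP are included. Examples of unbounded arity are "all these literals are equal" and "if one of these literals is true, then all of those are true".

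Goemans and Williamson [9] rounded a semidefinite programming (SDP) relaxation by a uniformly random hyperplane. Feige and Goemans [7] suggested skewing its normal towards the vector that represents truth. Matuura and Matsui [15] found a class of skewed distributions that exist in every dimension, and reported the ratio 0.935 for MAX 2SAT. Lewin, Livnat and Zwick [13] reached 0.9401 by a different rounding. Their ratio is optimal under the Unique Games Conjecture (UGC), by Austrin [1] and Brakensiek, Huang and Zwick [5].

For instances with $\mathrm{opt}\le\varepsilon$, Zwick [21] obtained cost $O(\varepsilon^{1/3})$ for 2SAT. Charikar, Makarychev and Makarychev [6] obtained $O(\sqrt\varepsilon)$ for Boolean MAX 2CSP, and their rounding is a skewed hyperplane. The same rounding was analysed for promise problems in [4]. Guruswami and Zhou [10] discuss the orders of magnitude that occur for Boolean problems. For MAX CUT the sharp bound under UGC is $(2/\pi+o(1))\sqrt\varepsilon$ [9, 12, 16], and O'Donnell and Wu [18] found the entire curve. Raghavendra [20] showed that the SDP gap is always the hardness threshold under UGC. His theorem neither evaluates the gap nor gives a simple optimal rounding.

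We prove that a skewed hyperplane attains the optimal leading constant for every admissible Γ, and we give a formula for the constant. Two arguments are needed. The first reduces the analysis of a constraint of any arity to a Gaussian average of its Lovász extension. The second builds instances on many closely spaced levels of bias. On these instances, no assignment can do better than the best single skew. This step uses Borell's inequality [3], extended to submodular costs by the method of Neeman [17]. Gaussian instances indexed by biases go back to [2, 8].

All our hardness statements assume UGC. A recent preprint [19] announces a proof of that conjecture. Our algorithms and integrality gaps are unconditional.

Section 2 describes the relaxation. Section 3 defines the rounding and the constant. Section 4 states the main theorem and proves the upper bound, and Section 5 proves the lower bound. Section 6 evaluates the constant in examples and gives an exact result for self-complementary costs.

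## 2 Semi-Definite Programming Relaxation

For $S\subseteq[r]$, put $x_i(S)=1$ if $i\in S$ and $x_i(S)=-1$ otherwise. For a non-negative measure μ on subsets, write $\mu(f)=\sum_S\mu_Sf(S)$.

The relaxation has a unit vector $v_0$ and a unit vector $v_\ell$ for each literal, with $v_{\neg\ell}=-v_\ell$. Each constraint $s$ also has a probability distribution $\mu^s$ on subsets.

$$
(\overline{\mathrm P})\qquad
\begin{aligned}
&\text{minimize}&&\textstyle\sum_sp_s\,\mu^s(f_s),\\
&\text{subject to}&&v_0\cdot v_{\ell_{s,i}}=\textstyle\sum_S\mu^s_S\,x_i(S),\\
&&&v_{\ell_{s,i}}\cdot v_{\ell_{s,j}}=\textstyle\sum_S\mu^s_S\,x_i(S)x_j(S).
\end{aligned}
$$

Its value sdp is at most opt, and it can be solved in polynomial time to any fixed accuracy. We call $b_\ell=v_0\cdot v_\ell$ the *bias* of ℓ. For binary constraints this is the relaxation of [7, 15], with the triangle inequalities imposed on constrained pairs.

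We use the following theorem of Raghavendra [20]. *If some instance over Γ has $\mathrm{sdp}\le c$ and $\mathrm{opt}\ge s$, then under UGC, for every $\tau>0$, it is NP-hard to distinguish $\mathrm{opt}\le c+\tau$ from $\mathrm{opt}\ge s-\tau$.*

Call $S$ a *zero* of $f$ if $f(S)=0$. A non-negative submodular function satisfies

$$f(A\cup B)\le f(A)+f(B),\qquad f(A\cap B)\le f(A)+f(B),\tag{1}$$

so its zeros are closed under union and intersection.

**Lemma 1** *Let $f$ be admissible and have a zero. After negating some arguments, we can fix the arguments outside a set $V$ so that the restriction $f^\circ:2^V\to\mathbb R_{\ge0}$ is submodular and*

$$f^\circ(\emptyset)=f^\circ(V)=0,\qquad f^\circ(S\cap V)\le f(S)\quad\text{for all }S.\tag{2}$$

*Every zero of $f$ agrees with the fixed values, unless $f$ is "at most one of three literals is true". In that case we may fix any one of the three literals to false, and $f^\circ$ is an implication.*

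**Proof.** If $f$ is submodular, let $U_0$ and $U_1$ be its smallest and largest zeros. Put $V=U_1\setminus U_0$ and $f^\circ(T)=f(U_0\cup T)$. Then (2) follows from (1).

Otherwise $f$ is a majority-closed predicate. Fix the arguments that are constant on its zeros.

Suppose that two zeros are complementary on the remaining set $V$. Negate arguments so that they become ∅ and $V$. Taking majorities with these two shows that the zeros are closed under intersection and union. They are therefore the solutions of a system of implications.

Submodularity can fail only if some $B$ is a zero while $A\cap B$ and $A\cup B$ are not. Then $A\cap B$ violates an implication inside $B$, and $A\cup B$ violates one inside $V\setminus B$. This needs four variables, so $f^\circ$ is submodular. Property (2) is immediate.

If no two zeros are complementary on $V$, then $|V|=3$. After negations, we may assume that 100 and 010 are zeros. A zero with last coordinate 1 is either 001 or 111, and by symmetry we may assume that it is 001. Their majority 000 is then a zero too. The other four points are complements of these and are not zeros. This is the exceptional case. □

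Let $\Gamma^\circ$ be the set of these reduced functions. Functions with no zero contribute nothing to $\Gamma^\circ$.

## 3 Hyperplane Separation with a Skewed Normal

For a real number $k$, the rounding $H(k)$ draws a standard Gaussian vector $g$ and makes ℓ true if

$$u_\ell=(kv_0+g)\cdot v_\ell>0 .$$

If $k\le0$, there is a preliminary step. We draw θ uniformly from $[1/2,3/4]$ and make true every literal of bias greater than θ. The hyperplane then decides the remaining variables.

For $k>0$ this is the rounding of [6] with a free parameter. It is also of the type considered in [15]. Indeed, after symmetrization, the coordinate of the normal along $v_0$ has density proportional to $\cosh(kz)e^{-z^2/2}$, and cosh has non-negative Taylor coefficients.

Throughout, $\xi$ and $\xi_S$ denote independent standard normal variables, with density φ and distribution function Φ. On a constraint with local distribution μ, comparing means and covariances shows that $u$ has the law of

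$$u_i=\sum_Sw_S\,x_i(S),\qquad w_S=k\mu_S+\sqrt{\mu_S}\,\xi_S.\tag{3}$$

For $f\in\Gamma^\circ$ with ground set $V$, the Lovász extension is

$$\hat f(y)=\int_{-\infty}^{\infty}f(\{i:y_i>t\})\,dt\qquad(y\in\mathbb R^V).$$

It is convex [14], positively homogeneous and Lipschitz. Adding a constant to all coordinates does not change it. For a non-negative measure ν on subsets of $V$ and a real number κ, define

$$\Lambda_f(\nu,\kappa)=\mathrm E\,\hat f\Big(\sum_S(\kappa\nu_S+\sqrt{\nu_S}\,\xi_S)\mathbf 1_S\Big).$$

The constant is defined by

$$G(\kappa)=\sup_{f\in\Gamma^\circ,\ \nu\ge0}\big(\Lambda_f(\nu,\kappa)-\nu(f)\big),\qquad G^*=\min_{\kappa\in\mathbb R}G(\kappa),\qquad C_\Gamma=\sqrt{8G^*/\pi}.\tag{4}$$

If $\Gamma^\circ$ contains no non-zero function, we put $G=0$. We also write

$$\psi(w)=\mathrm E(\xi-w)_+,\qquad M=\max_{w\ge0}w\psi(w).$$

**Lemma 2** *The function $G$ is convex, is finite on $(0,1]$, and attains its minimum.*

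**Proof.** Each $\Lambda_f(\nu,\cdot)$ is convex and continuous, so $G$ is convex and lower semicontinuous.

We have $\hat f(w\mathbf 1_S)=w_+f(S)+w_-f(V\setminus S)$. For $w=\kappa\nu_S+\sqrt{\nu_S}\xi_S$ with $\kappa>0$,

$$\mathrm Ew_-\le M/\kappa,\qquad \mathrm Ew_+\le\kappa\nu_S+M/\kappa.$$

Subadditivity of $\hat f$ now gives finiteness for $0<\kappa\le1$.

Suppose that $f_0(S_0)>0$ for some $f_0\in\Gamma^\circ$. A unit mass on $S_0$ gives $\Lambda\to\infty$ as $\kappa\to+\infty$. A unit mass on its complement does the same as $\kappa\to-\infty$. Hence the minimum is attained. □

## 4 Main Theorem

**Theorem 1** *Let Γ be a finite set of admissible functions, applied to literals, and let $\kappa^*$ minimize $G$. For every $\eta>0$ and all sufficiently small $\varepsilon>0$, the following hold.*

*(a) There is $\lambda=\Theta(\varepsilon^{-1/2})$, independent of the instance, such that $H(\kappa^*\lambda)$ rounds every solution of $(\overline{\mathrm P})$ of cost at most ε to an assignment of expected cost at most $(C_\Gamma+\eta)\sqrt\varepsilon$.*

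*(b) If $\eta<C_\Gamma$, some instance has $\mathrm{sdp}\le\varepsilon$ and $\mathrm{opt}\ge(C_\Gamma-\eta)\sqrt\varepsilon$. Under UGC, it is then NP-hard to distinguish $\mathrm{opt}\le\varepsilon$ from $\mathrm{opt}\ge(C_\Gamma-\eta)\sqrt\varepsilon$.*

Part (a) rests on an estimate for a single constraint.

**Lemma 3** *Suppose that $G(\kappa)<\infty$. A constraint $f\in\Gamma$ with $z=\mu(f)$ has expected cost under $H(\kappa\lambda)$ at most*

$$\sqrt{2/\pi}\,\big(\lambda z+G(\kappa)/\lambda\big)+o(\lambda z+1/\lambda)$$

*as $\lambda\to\infty$, uniformly in $f$ and μ.*

**Proof.** It suffices to prove the bound along a subsequence of any sequence $(\lambda,\mu)$ with $\lambda\to\infty$ and $f$ fixed. The bound is trivial if $\lambda z\to\infty$. We may therefore assume that $z=O(1/\lambda)$. In particular, $f$ has a zero. Put $k=\kappa\lambda$.

We begin with an observation.

(∗) *If $\kappa\le0$, the zeros of every function in $\Gamma^\circ$ are closed under complementation.*

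Indeed, suppose that $f(S)=0<f(V\setminus S)$. A mass $d$ on $S$ gives $\nu(f)=0$ and $\Lambda=f(V\setminus S)\,\mathrm E(\kappa d+\sqrt d\,\xi)_-$. This is unbounded in $d$, contrary to $G(\kappa)<\infty$.

*Step 1: passing to $f^\circ$.* Outside the exceptional case of Lemma 1, each argument not in $V$ has bias within $O(z)$ of its fixed value. It receives that value with probability $1-o(1/\lambda)$, by a Gaussian tail bound if $\kappa>0$ and by the preliminary step otherwise.

In the exceptional case, (∗) gives $\kappa>0$. Since $\sum_S\mu_S|S|\le1+2z$, one of the three literals has bias at most $-1/4$. We take it as the fixed literal. It is rounded to false with probability $1-o(1/\lambda)$.

By (2), we may now replace $f$ by $f^\circ$ and μ by its marginal on $V$. Then $\mu(f)\le z$. Let $R\subseteq V$ be the set of arguments rounded to true.

*Step 2: clusters.* Put $\zeta=z+\lambda^{-2}$. Pass to a subsequence on which every $\mu_S/\zeta$ converges in $[0,\infty]$. Call $S$ *heavy* if the limit is infinite, and *light* otherwise. Heavy sets are zeros, and the light sets have total mass $O(\zeta)=o(1)$.

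First let $\kappa>0$. Write $i\preceq j$ if every heavy set containing $i$ contains $j$. The equivalence classes of this preorder are the *clusters*. Every upward closed set is a union of intersections of heavy sets, and hence is a zero. Let $U_C$ be the set of elements strictly above a cluster $C$.

Suppose that $j$ is strictly above $i$, and let $d$ be the mass of the sets that separate them. Then $d/\zeta\to\infty$, so $k\sqrt d\to\infty$. By (3), $u_j-u_i$ has variance $4d$ and mean $2k(d-O(\zeta))\ge kd$. It is independent of $u_i+u_j$, whose variance is $4(1-d)$.

The event $u_i>0\ge u_j$ implies $|u_i+u_j|\le u_i-u_j$. If $d\le1/2$, its probability is therefore

$$O\big(\mathrm E(u_i-u_j)_+\big)=O\big(\sqrt d\,\psi(k\sqrt d/2)\big)=o(1/\lambda).$$

If $d>1/2$, the probability is at most $\Phi(-k\sqrt d/2)=o(1/\lambda)$.

Thus, with probability $1-o(1/\lambda)$, the set $R$ contains $U_C$ whenever it meets $C$. On that event, (1) gives

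$$f(R)\le\sum_Cf_C(R\cap C),\qquad\text{where }f_C(T)=f(U_C\cup T).\tag{5}$$

Note that $f_C(\emptyset)=f_C(C)=0$.

Now let $\kappa\le0$. By (∗), the minimal non-empty zeros partition $V$. We take them as pairwise incomparable clusters, with $U_C=\emptyset$. Then (5) always holds. Biases within a cluster differ by $O(z)$. Except with probability $O(z)=o(\lambda z)$, the preliminary step either leaves a cluster alone or makes it constant. A constant cluster contributes zero to (5), so we may ignore that step.

In both cases, no heavy set splits a cluster.

*Step 3: an inequality in the other direction.* We claim that every $S\subseteq V$ satisfies

$$\sum_Cf_C(S\cap C)\le f(S).\tag{6}$$

Order the clusters so that each $V_j=C_1\cup\dots\cup C_j$ is upward closed, and put $V_0=\emptyset$. Since $f(V_j)=0$, submodularity gives

$$f(S\cup V_{j-1})-f(S\cup V_j)\ \ge\ f\big(V_{j-1}\cup(S\cap C_j)\big)\ \ge\ f_{C_j}(S\cap C_j).$$

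The last step is (1), applied to the intersection with the zero $U_{C_j}\cup C_j$. Summing over $j$ proves (6).

*Step 4: integration.* Let $y=\sum_{S\text{ light}}w_S\mathbf 1_S$. On a cluster $C$, equation (3) reads $u_i=W_C+2y_i$, where $W_C$ does not depend on $i$. Given the light weights, $W_C$ is Gaussian with variance $1-o(1)$. The conditional density of $-W_C/2$ is thus at most $\sqrt{2/\pi}+o(1)$. By (6),

$$
\begin{aligned}
\mathrm E\sum_Cf_C(R\cap C)&\le\big(\sqrt{2/\pi}+o(1)\big)\,\mathrm E\int\sum_Cf_C(\{y>t\}\cap C)\,dt\\
&\le\big(\sqrt{2/\pi}+o(1)\big)\,\mathrm E\hat f(y).
\end{aligned}
$$

Put $\nu_S=\lambda^2\mu_S$ on light sets and $\nu_S=0$ on heavy sets. Then

$$\mathrm E\hat f(y)=\Lambda_f(\nu,\kappa)/\lambda\le\big(\lambda^2z+G(\kappa)\big)/\lambda .$$

Together with (5), this proves the lemma. □

**Proof of Theorem 1(a).** Take $\lambda=\sqrt{(G^*+\eta')/\varepsilon}$ for a small $\eta'>0$, and average Lemma 3 over the constraints. The expected cost is at most $\sqrt{8(G^*+\eta')\varepsilon/\pi}+o(\sqrt\varepsilon)$. □

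## 5 Matching Lower Bound

### 5.1 An isoperimetric inequality

The next lemma is due to Borell [3] for two sets. For conjunctions it is due to Neeman [17], extending Isaksson and Mossel [11]. We follow Neeman's Hessian computation, which needs only submodularity.

**Lemma 4** *Let Σ be a correlation matrix with non-negative entries. Let $Z\sim N(0,\Sigma)$ and $(X_1,\dots,X_r)\sim N(0,\Sigma\otimes I_n)$. Suppose that $A_i\subseteq\mathbb R^n$ has Gaussian measure $\Phi(t_i)$. Then every submodular $f$ satisfies*

$$\mathrm Ef(\{i:X_i\in A_i\})\ \ge\ \mathrm Ef(\{i:Z_i\le t_i\}).$$

**Proof.** Coordinates with $t_i=\pm\infty$ can be fixed. We may also assume that Σ is non-singular. To see this, replace Σ by $(1-\tau)\Sigma+\tau I$. This adds independent noise to each coordinate, which changes each indicator with probability tending to 0 as $\tau\to0$.

For $q\in[0,1]^r$, let $F(q)$ be the right-hand side at $t_i=\Phi^{-1}(q_i)$. The function $F$ is continuous, is smooth in the interior, and equals $f$ at the vertices. With $R=\{j:Z_j\le t_j\}$,

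$$\partial_iF=\mathrm E\big[f(R\cup\{i\})-f(R\setminus\{i\})\mid Z_i=t_i\big].$$

This depends on $t$ only through the numbers $t_j-\Sigma_{ij}t_i$ for $j\ne i$. By submodularity it is non-increasing in each of them. Hence the symmetric matrix $Q_{ij}=\Sigma_{ij}\,\partial_i\partial_jF$ satisfies

$$Q_{ij}\le0\quad(i\ne j),\qquad\sum_jQ_{ij}\varphi_j=0,\qquad\text{where }\varphi_j=\varphi(t_j).$$

For any vectors $a_i$, it follows that

$$\sum_{i,j}Q_{ij}\,a_i\cdot a_j=-\sum_{i<j}Q_{ij}\varphi_i\varphi_j\left\|\frac{a_i}{\varphi_i}-\frac{a_j}{\varphi_j}\right\|^2\ge0.\tag{7}$$

Write $X_i=B_i(1)$ for a Brownian motion $B$ with covariance $\Sigma\otimes I_n$. The martingale $q_i(s)=\Pr[X_i\in A_i\mid B(s)]$ depends only on $B_i(s)$, so $dq_i=a_i\cdot dB_i$ for some process $a_i$. By Itô's formula and (7), $F(q(s))$ is a bounded local submartingale on $[0,1)$, hence a submartingale. As $s\to1$, it converges to $f(\{i:X_i\in A_i\})$. Taking expectations finishes the proof. □

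### 5.2 From local distributions to instances

Fix levels $0=b_0<b_1<\dots<b_L<1$. A *template* is a finitely supported distribution on pairs $(f,\mu)$ with $f\in\Gamma^\circ$. We require that each coordinate $i$ have mean $b_{j(i)}$ under μ for some level $j(i)$. We also require that the correlation matrix $\Sigma_\mu$ have non-negative entries. For extended real thresholds $t=(t_0,\dots,t_L)$, define

$$\mathrm{cost}(t)=\mathrm E_{(f,\mu)}\,\mathrm E_{Z\sim N(0,\Sigma_\mu)}\,f(\{i:Z_i+t_{j(i)}>0\}).$$

**Lemma 5** *For every template and every $\tau>0$, some instance over Γ has*

$$\mathrm{sdp}\le\mathrm E\,\mu(f)+\tau,\qquad\mathrm{opt}\ge\min_{t:\,t_0=0}\mathrm{cost}(t)-\tau.$$

**Proof.** Partition the unit sphere of $\mathbb R^n$, up to a null set, into small cells that come in antipodal pairs. Choose representatives $e_D$ with $e_{-D}=-e_D$, and take $v_0$ orthogonal to $\mathbb R^n$. Introduce a literal $(j,D)$ with vector $b_jv_0+\sqrt{1-b_j^2}\,e_D$. The literal $(0,-D)$ is the negation of $(0,D)$, and there are no other identifications. One further variable has vector $v_0$.

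To generate a constraint, draw $(f,\mu)$ and $X\sim N(0,\Sigma_\mu\otimes I_n)$. Take the member of Γ that reduces to $f$, with the negations of Lemma 1. Its $i$th argument, for $i\in V$, is the literal at level $j(i)$ whose cell contains $X_i/\|X_i\|$. Its fixed arguments are the extra variable or its negation.

An assignment defines a set of true points $A_j\subseteq\mathbb R^n$ at each level, and $A_0$ has measure $1/2$. By (2) and Lemma 4, its cost is at least $\mathrm{cost}(t)$, where $\Phi(t_j)$ is the measure of $A_j$.

For large $n$ and small cells, all but an arbitrarily small weight of the constraints have inner products arbitrarily close to the moments of μ. Discard the others and renormalize. In the remaining constraints, two arguments in $V$ share a variable only if they are equal μ-almost surely.

Replace the Gram matrix $Y$ of $v_0$ and the variables by $(1-\tau')Y+\tau'I$. On the $m$ distinct variables of a constraint, the new inner products are close to the moments of $(1-\tau')\mu+\tau'\cdot\text{uniform}$. Here μ gives the extra variable the value true. Call the moment errors $\delta_i$ and $\delta_{ij}$. Adding

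$$2^{-m}\Big(\sum_i\delta_ix_i+\sum_{i<j}\delta_{ij}x_ix_j\Big)$$

to the probability of each $x\in\{\pm1\}^m$ corrects them. The result is non-negative once the errors are small compared with $\tau'$. Choosing first $\tau'$ and then the errors small enough proves the lemma. □

### 5.3 Proof of Theorem 1(b)

Since $G^*>0$, there are $f_0\in\Gamma^\circ$ and $S_0$ with $f_0(S_0)>0$. Fix a small $\delta>0$.

*Step 1: a mixture that is hard for every skew.* For each κ, some pair $(f,\nu)$ satisfies $\Lambda_f(\nu,\kappa)-\nu(f)>G^*-\delta$. We may take ν rational and supported on non-empty proper subsets.

The two pairs in the proof of Lemma 2 serve for all large $|\kappa|$. By compactness, finitely many pairs $(f_s,\nu_s)$ serve for all κ. These functions of κ are convex, so the separation theorem gives probabilities $\pi_s$ with

$$\sum_s\pi_s\big(\Lambda_{f_s}(\nu_s,\kappa)-\nu_s(f_s)\big)\ge G^*-\delta\qquad\text{for all }\kappa\in\mathbb R.\tag{8}$$

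Choose $\sigma\in(0,1]$ such that all the masses are integer multiples of σ. For each measure put $n_i=\sigma^{-1}\sum_{S\ni i}\nu_S$. Let $n^*\ge1$ bound these integers.

*Step 2: the template.* Take a large integer $N\ge n^*$, and then a much larger real λ. The levels are $b_j=2\sigma j/\lambda^2$ for $0\le j\le L=2N+n^*$.

Given $(f,\nu)$ and an integer offset $j$, define μ as follows. Non-empty proper subsets have mass $\nu_S/\lambda^2$, the set $V$ has mass $1/2+\sigma j/\lambda^2$, and ∅ has the remaining mass. Coordinate $i$ then has bias $b_{j+n_i}$. All correlations are positive for large λ.

The template has two parts.

- **Main part, of weight $1-\delta$.** Use $(f_s,\nu_s)$ with probability $\pi_s$. The offset $J$ is the sum of two independent uniform elements of $\{0,\dots,N-1\}$.
- **Auxiliary part, of weight δ.** Use $f_0$ with a mass σ on $S_0$ or on its complement, each with probability $1/2$. The offset is uniform in $\{0,\dots,L-1\}$.

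We have $\mathrm E\,\mu(f)=c/\lambda^2$, where $c>0$ does not depend on $N$ or λ, and

$$c\le(1-\delta)\sum_s\pi_s\nu_s(f_s)+\delta\max f_0.\tag{9}$$

We shall show that all thresholds with $t_0=0$ satisfy

$$\mathrm{cost}(t)\ge\sqrt{2/\pi}\,\big(c+G^*-O_\Gamma(\delta)\big)/\lambda.\tag{10}$$

We may assume that $\mathrm{cost}(t)\le\sqrt{2/\pi}\,(c+G^*)/\lambda$.

*Step 3: the thresholds vary slowly.* The two auxiliary constraints at offset $j$ together cost at least $f_0(S_0)\,|\Phi(t_{j+1})-\Phi(t_j)|$. Hence

$$\sum_j|\Phi(t_{j+1})-\Phi(t_j)|=O(N/\lambda).$$

Since $t_0=0$, all thresholds are near zero when λ is large. The numbers $T_j=\lambda t_j/2$ therefore satisfy

$$T_0=0,\qquad\sum_j|T_{j+1}-T_j|\le KN,\tag{11}$$

where $K$ is independent of $N$ and λ.

*Step 4: the cost of a main constraint.* Consider $(f,\nu)$ at offset $j$, and put $\gamma=\sum_S\sqrt{\nu_S}\,\xi_S\mathbf 1_S$. With $\beta_i=b_{j+n_i}$, we can represent $Z$ by

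$$\sqrt{1-\beta_i^2}\,Z_i=W+\frac2\lambda\gamma_i-\beta_i\,\xi_*,$$

where $\xi_*=\sum_S\sqrt{\mu_S}\,\xi_S$ and $W=2\sqrt{\mu_V}\,\xi_V-\xi_*$.

For fixed $N$ we have $\beta_i=O(\lambda^{-2})$. Dropping the terms that involve $\beta_i$ therefore changes the rounded set with probability $o(1/\lambda)$. After they are dropped, the rounded set is

$$\{i:\ T_{j+n_i}+\gamma_i>-\lambda W/2\}.$$

Condition on the $\xi_S$ with $S\ne\emptyset,V$. Then $W$ is Gaussian, with mean tending to 0 and variance tending to 1. By dominated convergence, the expected cost of the constraint is

$$\frac{\sqrt{2/\pi}}{\lambda}\Big(\mathrm E\,\hat f\big((T_{j+n_i})_i+\gamma\big)+o(1)\Big),\tag{12}$$

uniformly over the bounded set (11).

*Step 5: all constraints see the same skew.* Define $\kappa=\mathrm E(T_{J+1}-T_J)/\sigma$. Consecutive values of $\Pr[J=j]$ differ by at most $N^{-2}$. Thus (11) gives, for $0\le m<n^*$,

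$$\big|\mathrm E(T_{J+m+1}-T_{J+m})-\sigma\kappa\big|\le mK/N.$$

Summing over $m<n_i$, we obtain

$$\mathrm E\,T_{J+n_i}=\mathrm E\,T_J+\kappa\sum_{S\ni i}\nu_S+O(1/N).$$

Now average (12) over $J$ and apply Jensen's inequality to $\hat f$. The average is at least

$$\frac{\sqrt{2/\pi}}\lambda\big(\Lambda_f(\nu,\kappa)-O(1/N)-o(1)\big).$$

The number κ is the same for every $s$, so (8) applies. Together with (9), this proves (10) when first $N$ and then λ are large enough.

*Step 6: conclusion.* Put $\varepsilon'=c/\lambda^2$. By the inequality of arithmetic and geometric means, (10) gives

$$\mathrm{cost}(t)\ge\sqrt{8\big(G^*-O_\Gamma(\delta)\big)\varepsilon'/\pi}.$$

As λ varies, $\varepsilon'$ takes every sufficiently small positive value. Choose δ small in terms of η, take $\varepsilon'=(1-\delta)\varepsilon$, and put $\tau=\delta\varepsilon/2$. Lemma 5 gives the gap instance, and Raghavendra's theorem gives the hardness. □

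## 6 Evaluating the Constant

Define

$$Q(\kappa)=\sup_{w\ge0}\big(\mathrm E|w\xi+\kappa w^2|-w^2\big).$$

The decimals below are numerical evaluations of the exact expressions. No proof depends on them.

**Corollary 1** *The equation $Q(\kappa)=M/\kappa$ has a unique root $\kappa_2\in(0,1)$. The constants of Theorem 1 for binary predicates on literals are as follows, and the last is strictly larger than the other two.*

| Constraints | $\kappa^*$ | $C_\Gamma$ |
|---|---|---|
| clauses (MAX 2SAT) | $1$ | $\sqrt{8M/\pi}\approx0.508$ |
| equations (MAX 2LIN) | $0$ | $2/\pi\approx0.637$ |
| all predicates (MAX 2CSP) | $\kappa_2\approx0.597$ | $\sqrt{8M/(\pi\kappa_2)}\approx0.657$ |

The middle row recovers the known constant of MAX CUT [12, 16].

**Proof.** A binary predicate reduces to an implication, an equality or the zero function. Put $d=\nu_{\{1\}}+\nu_{\{2\}}$ and $\Delta=\nu_{\{2\}}-\nu_{\{1\}}$.

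For the implication violated by $\{1\}$,

$$\Lambda-\nu(f)=\mathrm E(\sqrt d\,\xi-\kappa\Delta)_+-(d-\Delta)/2.$$

This is convex in $\Delta\in[-d,d]$. Its values at the endpoints are $\sqrt d\,\psi(\kappa\sqrt d)$ and $\sqrt d\,\psi(\kappa\sqrt d)+(\kappa-1)d$. The supremum is therefore $M/\kappa$ for $0<\kappa\le1$, and infinite otherwise.

For the equality, $\Lambda-\nu(f)=\mathrm E|\sqrt d\,\xi-\kappa\Delta|-d$, whose supremum is $Q(\kappa)$. The function $Q$ is even, convex and continuous on $[-1,1]$, with $Q(0)=1/(2\pi)$ and $Q(1)=2M$. Evaluating at $w=1/\sqrt{2\pi}$ shows that $Q(\kappa)>Q(0)$ for $\kappa\ne0$.

For MAX 2CSP, $G=\max(M/\kappa,Q(\kappa))$ on $(0,1]$. Its minimum is at the unique crossing point, and it exceeds both $M$ and $1/(2\pi)$. □

Here $M\approx0.10123$, attained at $w\approx0.612$. Clauses favour a large skew and equations favour none. The corollary shows that no rounding can avoid this conflict.

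**Corollary 2** *For the predicate "all $r$ literals are equal", $C_\Gamma=\sqrt6/\pi$ when $r=3$, and $C_\Gamma=(2+o(1))\sqrt{(\ln r)/\pi}$ as $r\to\infty$.*

**Proof.** Replacing each set in the support of ν by its complement shows that $G$ is even. Hence $G^*=G(0)$. Here $\hat f(y)=\max y-\min y$. Optimizing the total mass of ν gives

$$C_\Gamma=\sqrt{2/\pi}\ \sup_{\nu(f)\le1}\mathrm E(\max\gamma-\min\gamma),\qquad\gamma=\sum_S\sqrt{\nu_S}\,\xi_S\mathbf 1_S.$$

For $r=3$, the range is half the sum of the three distances $|\gamma_i-\gamma_j|$. The variances of the three differences sum to at most 2. By concavity the supremum is $\frac32\sqrt{2/\pi}\sqrt{2/3}$, attained by equal masses on the singletons.

For general $r$, we may assume that ν has total mass at most 1. Subtract $\frac12\sum_S\sqrt{\nu_S}\,\xi_S$ from every coordinate. Each coordinate then has variance at most $1/4$, so the expected range is at most $\sqrt{2\ln r}$. The uniform measure on all subsets makes the coordinates independent and attains this bound asymptotically. □

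For self-complementary costs, Lemma 5 gives the exact answer on a whole interval of ε.

**Theorem 2** *Suppose that every $f\in\Gamma$ is submodular of arity $r\ge2$, satisfies $f(S)=f([r]\setminus S)$, and vanishes exactly at ∅ and $[r]$. Let $h$ be the least concave non-decreasing function such that a uniformly random hyperplane has expected cost at most $h(\mu(f))$ on every $(f,\mu)$.*

*For all sufficiently small $\varepsilon>0$, the supremum of opt over instances with $\mathrm{sdp}\le\varepsilon$ is exactly $h(\varepsilon)$. Under UGC, for every $\tau>0$, it is NP-hard to find an assignment of cost at most $h(\varepsilon)-\tau$ when $\mathrm{opt}\le\varepsilon$.*

**Proof.** The upper bound follows from Jensen's inequality.

Two arguments that differ with probability $d$ under μ are separated by the hyperplane with probability $\frac2\pi\arcsin\sqrt d$. The largest such $d$ is $\Theta(\mu(f))$. Hence $h(\varepsilon)=\Theta(\sqrt\varepsilon)$, and the slope λ of a supporting line of $h$ at ε tends to infinity as $\varepsilon\to0$.

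By compactness, $(\varepsilon,h(\varepsilon))$ is a finite convex combination of points $(\mu(f),\text{expected cost})$ on that line. The line has non-negative intercept, so each of these points has $\mu(f)\le\max f/\lambda$.

Average each μ with its image under complementation. This preserves both costs and makes all biases zero. For large λ all correlations are positive, so we have a template with the single level $b_0=0$ and $\mathrm{cost}(0)=h(\varepsilon)$. Lemma 5, Raghavendra's theorem and the continuity of $h$ complete the proof. □

## 7 Conclusion

For every finite admissible family applied to literals, a single skewed hyperplane attains the best leading constant on almost satisfiable instances, and (4) gives that constant. This optimality is unconditional relative to the SDP value. Under UGC it holds among all polynomial time algorithms, unless P = NP.

The theorem does not cover all majority-closed predicates of four or more variables. An example is $x_1\le x_2\le x_3\le x_4$, whose cost function is not submodular. We do not know whether skewed hyperplanes remain optimal for such predicates.
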